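# A short proof of the moment bound for SGD with a general learning-rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich, Wei, Bonnerjee, Li and Wu bounded the $L^p$ error of stochastic gradient descent (SGD) for general learning rates and every real $p\ge2$. For $p=2$ the bound follows by expanding a square. For $p>2$ their proof relies on Rio's martingale inequality, a form of the uniform smoothness of $L^p$. We show that expanding a square suffices for every $p$, because a step of size $\eta$ measured in $L^p$ is controlled by a step of size $2\eta$ measured in $L^{p/2}$. The proof uses only the inequalities of Bernoulli, Cauchy–Schwarz and Minkowski, and the monotonicity of $L^p$ norms. It gives the full theorem, with smaller constants and a wider range of step-sizes.

## 1 Introduction

The behavior of SGD [Robbins and Monro, 1951] depends on its learning rate, and many schedules in use are neither constant nor polynomially decaying. The main theorem of Goldreich et al. [2025, Theorem 2.1] covers such schedules with one non-asymptotic $L^p$ bound. Their convergence rate for linear decay to zero is obtained by substituting that schedule into the bound.

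The bound has the same shape as the classical mean-square estimate, but its proof needs more. The update is split into a drift and a martingale difference, the two parts are estimated separately, and they are recombined by an inequality of Rio [2009]. That inequality carries the whole passage from $p=2$ to $p>2$, and it is proved by a second-order analysis of the $p$-th moment. In this paper we replace these steps by a direct reduction to $p=2$.

### 1.1 SGD preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be continuously differentiable with minimizer $\theta^\star$, so that $\nabla F(\theta^\star)=0$. From a fixed $\theta_0\in\mathbb R^d$, SGD computes

$$\theta_t=\theta_{t-1}-\eta_t\nabla f(\theta_{t-1},\xi_t),\qquad t=1,\dots,n. \tag{1.1}$$

Here $\xi,\xi_1,\xi_2,\dots$ are i.i.d., and $\mathbb E\nabla f(\theta,\xi)=\nabla F(\theta)$ for every $\theta$. The step-sizes $\eta_t\ge0$ are deterministic. They need not be monotone and may depend on $n$.

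### 1.2 Main contributions

(1) We give a short, self-contained proof of the following result.

**Theorem 1.1** (Theorem 2.1, informal)**.** *Suppose that $F$ is strongly convex and the noisy gradient is Lipschitz in $L^p$. For all schedules below an explicit threshold,*

$$\|\theta_n-\theta^\star\|_p^2\lesssim e^{-c_0S_{0,n}}|\theta_0-\theta^\star|^2+p\sum_{j=1}^n\eta_j^2e^{-c_0S_{j,n}},\qquad S_{j,n}=\sum_{k=j+1}^n\eta_k .$$

The proof lowers the exponent from $p$ to $2$ while raising the step-size in proportion. The errors form a geometric series.

(2) The argument improves the constants. The noise constant $3(p-1)$ becomes $3p/2$, the factor $6p-5$ in the step-size threshold becomes $3p$, and one value of $c_0$ serves all the schedules that the original theorem allows.

### 1.3 Related works

The case $p=2$ is classical; see Moulines and Bach [2011]. Higher integer moments have been treated by expanding powers and inducting on their order [Bach, 2014, Jentzen et al., 2018]. For real $p\ge2$, Goldreich et al. [2025] use the inequality

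$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2\qquad\text{when }\mathbb E[Y\mid X]=0. \tag{1.2}$$

Rio [2009] and, for vectors, Pleis and Rößler [2020] prove (1.2) from Taylor's formula, Hölder's inequality and an integral inequality for $s\mapsto\mathbb E|X+sY|^p$. It also follows from the sharp uniform smoothness of $L^p$ [Ball et al., 1994, Pinelis, 1994, Ricard and Xu, 2016]. Following Naor [2012], Huang et al. [2022] give a very short deduction of this kind that loses a factor of two. It takes the sharp smoothness inequality as an input.

Two further works are close to ours. Li et al. [2026] prove contraction of constant-step SGD by estimating a whole step from a deterministic point, without a martingale decomposition. We follow them in this respect. Li et al. [2025] prove a version of (1.2) for uncentered $Y$. Their inequality implies our Lemma B.1, with $p-1$ in place of $p$. The statement of that lemma is therefore known, and our contribution is its proof.

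Passing between $L^p$ and $L^{2p}$ by expanding a square is an old device. Cotlar [1955] used it for the Hilbert transform, and Pisier and Xu [1997] used it for martingale inequalities. In those works, exponents other than powers of two are reached with the help of interpolation. Here the step-size changes together with the exponent, and Bernoulli's inequality handles every real $p$ in the same way. We have not seen this argument elsewhere.

### 1.4 Notations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[n]=\{1,\dots,n\}$. For a random scalar or vector $X$, put $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Empty sums are zero.

## 2 Moment convergence with general step-sizes

### 2.1 Technical assumptions

Fix a real number $p\ge2$. The hypotheses are Assumptions 2.1 and 2.3 of Goldreich et al. [2025].

**Assumption 2.1** (Strong convexity)**.** *There is $\mu>0$ with*

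$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu|x-y|^2,\qquad x,y\in\mathbb R^d.$$

**Assumption 2.2** (Stochastic Lipschitz continuity)**.** *The quantity $M_p:=\|\nabla f(\theta^\star,\xi)\|_p$ is finite, and there is $L_p>0$ with*

$$\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_p\le L_p|x-y|,\qquad x,y\in\mathbb R^d.$$

Both inequalities will be used only with $y=\theta^\star$.

### 2.2 The general moment bound

**Theorem 2.1** ($L^p$ convergence)**.** *Let Assumptions 2.1 and 2.2 hold, and let $c_0$ satisfy*

$$c_0\le2\mu-3pL_p^2\eta_t\qquad\text{for all }t\in[n]. \tag{2.1}$$

*Then the iterates (1.1) obey*

$$\|\theta_n-\theta^\star\|_p^2\le\exp\Big\{-c_0\sum_{k=1}^n\eta_k\Big\}|\theta_0-\theta^\star|^2+\frac{3p}{2}M_p^2\sum_{j=1}^n\eta_j^2\exp\Big\{-c_0\sum_{k=j+1}^n\eta_k\Big\}. \tag{2.2}$$

The complete proof is in Sections A.1 and B.1. It uses none of the results cited above.

*Remark 2.1 (Recovery of the original theorem).* Goldreich et al. [2025] assume

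$$0<\eta_t<\frac{2\mu}{(6p-5)L_p^2} \tag{2.3}$$

and obtain (2.2) with $3(p-1)$ in place of $3p/2$. Their constant $c_0$ is specified in their Lemma B.2 by

$$0<c_0\le\min\{1/\eta_t,\ 2\mu-(6p-5)L_p^2\eta_t\}\qquad\text{for all }t. \tag{2.4}$$

For $p\ge2$ we have $3p\le6p-5$ and $3p/2\le3(p-1)$. Hence (2.4) implies (2.1), and Theorem 2.1 gives their bound for every such $c_0$.

*Remark 2.2 (A rate independent of the schedule).* Condition (2.4) forces $c_0\to0$ as a step-size approaches the upper end of (2.3). In contrast, (2.3) gives $3pL_p^2\eta_t<6p\mu/(6p-5)\le12\mu/7$. So (2.1) holds with $c_0=2\mu/7$ for every $p\ge2$ and every schedule satisfying (2.3).

The dependence on $\mu$ cannot be removed. Take $d=1$ and $f(\theta,\xi)=\mu\theta^2/2-\xi\theta$, with $\xi$ a symmetric random sign. Then $\theta^\star=0$ and $\|\theta_1\|_p\ge|\mathbb E\theta_1|=|1-\mu\eta_1||\theta_0|$. Letting $|\theta_0|\to\infty$ and then $\eta_1\to0$ in (2.2) shows that any $c_0$ valid for all these schedules is at most $2\mu$.

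### 2.3 Trading the exponent for the step-size

The idea of the proof is visible in one identity. Let $x$ be a fixed unit vector, representing the current error, and let $G$ be the noisy gradient. Then

$$|x-\eta G|^2=\langle x,x-2\eta G\rangle+\eta^2|G|^2 .$$

Bounding the inner product by $|x-2\eta G|$ and taking $L^{p/2}$ norms gives

$$\|x-\eta G\|_p^2\le\|x-2\eta G\|_{p/2}+\eta^2\|G\|_p^2. \tag{2.5}$$

The exponent has been halved and the step-size doubled. When $p=4$ we have already reached $L^2$, and $s\le(1+s^2)/2$ yields

$$\|x-\eta G\|_4^2\le1-2\eta\langle x,\mathbb EG\rangle+3\eta^2\|G\|_4^2 .$$

The linear term, which produces the contraction, is exactly the one in the mean-square computation. For larger $p$ we repeat the reduction. Bernoulli's inequality allows any ratio of exponents in $[1,2]$, so $p$ need not be a power of two. Lemma B.1 carries this out.

*Remark 2.3 (Comparison with earlier proofs).* The shortest route to the theorem that we can assemble from the literature applies the uncentered inequality of Li et al. [2025] to a whole SGD step. This avoids the martingale decomposition, but a complete proof must still establish the smoothness of $L^p$. The standard argument bounds the Hessian of $|\cdot|^p$, differentiates twice under the expectation, applies Hölder's inequality, deals with points where the norm vanishes, and integrates the resulting differential inequality. Our proof needs none of these steps. It consists of one pointwise inequality, the triangle inequality and a geometric sum.

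The price is the constant $p$ in Lemma B.1, where $p-1$ is optimal. This loss is harmless, as Remark 2.1 shows. When $p$ is a power of two, the last step of the chain in Section B.1 can be omitted, and the argument gives $p-1$ exactly.

## 3 Conclusion

The $L^p$ bound for SGD with a general learning rate reduces to the mean-square computation for a single step that is $p/2$ times as long. This proves the main theorem of Goldreich et al. [2025] for every real $p\ge2$ by elementary inequalities. It also explains why the step-size threshold in that theorem scales as $1/p$ and the noise term as $p$.

## A Postponed proofs

### A.1 Proof of Theorem 2.1

Fix $t\in[n]$ and a deterministic $\theta\in\mathbb R^d$. Put $x=\theta-\theta^\star$ and $Z=-\eta_t\nabla f(\theta,\xi_t)$. Assumptions 2.1 and 2.2 give

$$\langle x,\mathbb EZ\rangle\le-\mu\eta_t|x|^2,\qquad \|Z\|_p^2\le\eta_t^2(L_p|x|+M_p)^2\le\eta_t^2\big(3L_p^2|x|^2+\tfrac32M_p^2\big),$$

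where we used $2ab\le2a^2+b^2/2$. By Lemma B.1 below, condition (2.1) and $1-u\le e^{-u}$,

$$\mathbb E|x+Z|^p\le\Big(e^{-c_0\eta_t}|x|^2+\tfrac{3p}2M_p^2\eta_t^2\Big)^{p/2}.$$

Since $\xi_t$ is independent of $\theta_{t-1}$, integrating the left side over $\theta$ with respect to the law of $\theta_{t-1}$ gives $\mathbb E|\theta_t-\theta^\star|^p$. Minkowski's inequality in $L^{p/2}$, applied on the right, then yields

$$\|\theta_t-\theta^\star\|_p^2\le e^{-c_0\eta_t}\|\theta_{t-1}-\theta^\star\|_p^2+\tfrac{3p}2M_p^2\eta_t^2 .$$

Iterating over $t=1,\dots,n$ proves (2.2). ∎

## B Auxiliary section

We use Bernoulli's inequality in its two forms:

$$1+au\le|1+u|^a\quad(a\ge1,\ u\in\mathbb R),\qquad\quad s^b\le1+b(s-1)\quad(0<b\le1,\ s\ge0).$$

The first is usually stated for $u\ge-1$. For $u<-1$ its left side is negative, so it still holds.

**Lemma B.1.** *Let $p\ge2$, let $x\in\mathbb R^d$ be deterministic, and let $Z$ be a random vector with $\|Z\|_p<\infty$. Then*

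$$\|x+Z\|_p^2\le|x|^2+2\langle x,\mathbb EZ\rangle+p\|Z\|_p^2 .$$

### B.1 Proof of Lemma B.1

The case $x=0$ is trivial, so by scaling assume $|x|=1$. Put $V=pZ$ and $N(q)=\|x+V/q\|_q^2$, so that $N(p)=\|x+Z\|_p^2$.

Let $2\le r\le q\le\min\{2r,p\}$. Apply the first form of Bernoulli's inequality with $a=2r/q$ and $u=\langle x,V/r\rangle$. Since $|1+u|=|\langle x,x+V/r\rangle|\le|x+V/r|$, we get

$$\Big|x+\frac Vq\Big|^2=1+au+\frac{|V|^2}{q^2}\le\Big|x+\frac Vr\Big|^{2r/q}+\frac{|V|^2}{q^2}.$$

Take $L^{q/2}$ norms, using Minkowski's inequality and $\|V\|_q\le\|V\|_p$. The second form of Bernoulli's inequality then gives

$$N(q)\le N(r)^{r/q}+\frac{\|V\|_p^2}{q^2}\le1+\frac rq\big(N(r)-1\big)+\frac{\|V\|_p^2}{q^2}.$$

Hence

$$q\big(N(q)-1\big)\le r\big(N(r)-1\big)+\frac{\|V\|_p^2}{q}. \tag{B.1}$$

Expanding the square gives $2(N(2)-1)\le2\langle x,\mathbb EV\rangle+\|V\|_p^2/2$. Choose the integer $m$ with $2^m\le p<2^{m+1}$, and apply (B.1) along the exponents $2,4,\dots,2^m,p$:

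$$p\big(N(p)-1\big)\le2\langle x,\mathbb EV\rangle+\Big(\frac12+\frac14+\dots+\frac1{2^m}+\frac1p\Big)\|V\|_p^2 .$$

The sum in parentheses equals $1-2^{-m}+1/p\le1$. Substituting $V=pZ$ and dividing by $p$ proves the lemma. ∎
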